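\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\usepackage[text={440pt,600pt},centering]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\BL}{\mathrm{BL}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}
\title{Extremes without a causal direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The H\"usler--Reiss, logistic and Dirichlet models of multivariate extremes can be written as structural causal models (SCMs) with additive noise in every causal order. We determine all tail distributions with this property. In dimension at least three, a multivariate Pareto distribution is additive in every order if and only if it is H\"usler--Reiss, or is generated by independent log-gamma variables, or by independent exponential variables. These standard models are therefore exactly the ones in which additive noise says nothing about the causal order. Structure functions need only be continuous, and noise densities positive and locally Lipschitz, so maxima are allowed. We also classify, in every such dimension, the distributions in which each variable is additive given all the others. Outside four explicit families of noise distributions, the tail identifies the causal graph up to the position of the root within a certain tree, an ambiguity that cannot be removed. For monotone structure functions we give a consistent estimator.
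\end{abstract}

\maketitle

\section{Introduction}

The extremes of a random vector indexed by $V=\{1,\dots,d\}$ are described by a multivariate Pareto distribution $\Y$. \citet{EGR} showed that if the vector follows a structural causal model (SCM), then under regularity conditions $\Y$ follows an extremal SCM on a rooted directed acyclic graph (DAG). Their main construction uses additive noise,
\begin{align}\label{eq:scm}
Y_r:=R,\qquad Y_v:=\Phi_v(\Y_{\pa(v)})+\varepsilon_v,\quad v\in V\setminus\{r\}.
\end{align}
Here $r$ is the root, the equations hold given $Y_r>0$, the variable $R$ is standard exponential, and $\Phi_v(\y+t\one)=\Phi_v(\y)+t$. They observed that the H\"usler--Reiss, logistic and Dirichlet models all have this form. Their extremal PC-algorithm recovers the DAG up to Markov equivalence, and further orientations have to come from a graph learned on the bulk of the data. Two questions arise. Why do the familiar models all turn out to be additive? And can the extremes themselves tell cause from effect?

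The two questions are linked. The three models are additive in \emph{every} causal order, so for them the form~\eqref{eq:scm} excludes no order. Our main result, Theorem~\ref{thm:main}, is the converse. For $d\ge3$, the only distributions that are additive in every order are the H\"usler--Reiss models, the scaled Dirichlet models (which contain the logistic, negative logistic and Dirichlet models) together with one boundary case, and the models with independent exponential generators. Nothing parametric is assumed, yet the answer is essentially the catalogue of models in everyday use \citep{KRSW}.

The proof has three steps. If two interacting variables are each additive given the rest, a curvature invariant forces their noise distributions into one of four families (Proposition~\ref{prop:pair}). If all variables are additive given the rest, the density is H\"usler--Reiss or is described by a set of vertices of the cube $\{0,1\}^d$ (Theorem~\ref{thm:last}). If this remains true after removing any one variable, the vertices form a standard simplex.

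Our second main result, Theorem~\ref{thm:ident}, shows that Markov equivalence is not a barrier in general. If the noise distributions avoid the four families, the tail determines the DAG except for the position of the root within an initial tree. In particular, a known root determines the whole extremal SCM. Within a Markov equivalence class, the same holds for sums and maxima with log-normal noise.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the characterization, Section~\ref{sec:ident} the identifiability result and Section~\ref{sec:learn} the estimator. All proofs are in the Appendix.

\subsection{Related work}

Many results on causal direction in extremes rest on the possibility that an effect is extreme while its cause is not \citep{GMPE,BFW,RB,LC,BK}. When the exponent measure has a density on $\RR^d$, as in \citet{EH} and \citet{EGR}, all variables are extreme together and this asymmetry is absent. This is the case studied here. That the root of an extremal tree model can be moved freely is known \citep{Segers}.

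The closest characterization in extreme value theory is due to \citet{Lal}, who showed that the H\"usler--Reiss family is the only multivariate Pareto model with pairwise interactions. \citet{SJC} study a related stability under conditioning within the Archimedean and elliptical copula classes. The additivity of the scaled Dirichlet models reflects the independence property of gamma variables in \citet{Lukacs}.

Bivariate densities whose conditionals are location families go back to \citet{Narumi}; see \citet{ACS}. In causal inference they are the non-identifiable additive noise models \citep{Hoyer}. \citet{ZH} found the three smooth families in Proposition~\ref{prop:pair}, assuming three derivatives and a non-degeneracy condition. Smoothness excludes maxima and would lose one of the three model classes in Theorem~\ref{thm:main}, so we give a different, self-contained proof. Passing from parametric conditionals to a multi-affine joint form is a classical device \citep{Besag,ACS}. The sink-by-sink argument for Theorem~\ref{thm:ident} follows \citet{PMJS}, and our estimator adapts the dependence minimization of \citet{Mooij}.

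\section{Preliminaries}\label{sec:prelim}

\subsection{Multivariate Pareto distributions}

We work on the exponential scale. An exponent measure density is a measurable function $\lambda:\RR^d\to(0,\infty)$ with
\[
\lambda(\y+t\one)=e^{-t}\lambda(\y),\qquad \int\lambda(\y)\,\mathrm d\y_{\setminus v}=e^{-y_v},\qquad t\in\RR,\ v\in V.
\]
Write $\Lambda$ for the corresponding measure and $\lambda_S$ for the margin on a non-empty set $S\subseteq V$; it is finite almost everywhere. The multivariate Pareto vector $\Y$ has density proportional to $\lambda$ on $\{\max_v y_v>0\}$. Given $Y_r>0$, it is distributed as $R\one+\W^r$, where $R$ is standard exponential and independent of the extremal function $\W^r$, and $W^r_r=0$.

A random vector $\Z$ with $\EE e^{Z_v}=1$ for all $v$ is a generator of $\Y$ if $\Lambda(A)=\int e^{-t}\,\PP(t\one+\Z\in A)\,\mathrm dt$. In the following examples, $\rho\neq0$, $\kappa=1/\rho$, $\alpha_v>\max(0,-\rho)$ and $c=\rho+\sum_v\alpha_v$. The constants $a_v$ are fixed by $\EE e^{Z_v}=1$.

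\begin{example}\label{ex:HR}
The H\"usler--Reiss models have Gaussian generators. Equivalently, $\log\lambda$ is a quadratic polynomial.
\end{example}

\begin{example}\label{ex:gamma}
Let $Z_v=a_v+\rho\log\Gamma_v$, with independent gamma variables $\Gamma_v$ of shapes $\alpha_v$. Then
\begin{align}\label{eq:dir}
\log\lambda(\y)=C+\sum_v\alpha_v\kappa y_v-c\log\sum_ve^{\kappa(y_v-a_v)}.
\end{align}
This is the scaled Dirichlet model of \citet{BN}. It is the Dirichlet model for $\rho=1$. If all $\alpha_v=1$, it is logistic for $\rho<0$ and negative logistic for $\rho>0$. We include the boundary case $\alpha_o=\infty$ for one node $o$, meaning $Z_o=0$, where
\begin{align}\label{eq:star}
\log\lambda(\y)=C-y_o+\sum_{v\ne o}\bigl\{\alpha_v\kappa(y_v-y_o)-e^{\kappa(y_v-y_o-a_v)}\bigr\}.
\end{align}
\end{example}

\begin{example}\label{ex:exp}
Let $Z_v=a_v-\rho E_v/\alpha_v$, with independent standard exponential variables $E_v$. Then
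\begin{align}\label{eq:exp}
\log\lambda(\y)=C+\sum_v\alpha_v\kappa y_v-c\max_v\kappa(y_v-a_v).
\end{align}
For $\rho>0$ this is the reverse exponential model of \citet{KRSW}.
\end{example}

\subsection{Additive extremal structural causal models}

A DAG is rooted if exactly one node has no parents. Two DAGs are Markov equivalent if they have the same skeleton and v-structures. Throughout, a \emph{noise density} is a positive, locally Lipschitz probability density on $\RR$.

\begin{definition}
Let $G$ be a DAG on $V$ with root $r$. We call $\Y$ an \emph{additive extremal SCM} on $G$ if
\begin{align}\label{eq:fact}
\lambda(\y)=e^{-y_r}\prod_{v\ne r}q_v\bigl(y_v-\Phi_v(\y_{\pa(v)})\bigr),\qquad \y\in\RR^d,
\end{align}
for noise densities $q_v$ and continuous functions $\Phi_v$ with $\Phi_v(\y+t\one)=\Phi_v(\y)+t$. The model is \emph{minimal} if each $\Phi_v$ depends on each of its arguments.
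\end{definition}

This is the density form of~\eqref{eq:scm}; see \citet[Proposition~4]{EGR}. Deleting the edges on which $\Phi_v$ does not depend always gives a minimal model on a rooted DAG.

\begin{definition}
A node $v$ is \emph{additive given} a non-empty set $S\subseteq V\setminus\{v\}$ if $\lambda_S$ is finite and
\[
\lambda_{S\cup\{v\}}(\y_S,y_v)=\lambda_S(\y_S)\,q\bigl(y_v-\Phi(\y_S)\bigr)
\]
everywhere, for a noise density $q$ and a continuous function $\Phi$.
\end{definition}

Homogeneity of $\Phi$ is then automatic. Hence $\Y$ is an additive extremal SCM with a given causal order exactly when each node after the first is additive given its predecessors.

\section{Distributions that are additive in every order}\label{sec:main}

\subsection{The characterization}

In dimension two, homogeneity makes every conditional density a location family. From dimension three on, additivity in all orders is very restrictive.

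\begin{thm}\label{thm:main}
Let $d\ge3$. The following are equivalent.
\begin{enumerate}[(a)]
\item For every ordering of $V$, the vector $\Y$ is an additive extremal SCM with this causal order.
\item Every node $v$ is additive given $V\setminus\{v\}$, and given $V\setminus\{v,w\}$ for each $w\neq v$.
\item The distribution of $\Y$ is one of those in Examples~\ref{ex:HR}, \ref{ex:gamma} and~\ref{ex:exp}.
\end{enumerate}
\end{thm}

The three examples correspond to three ways of combining causes. Up to constants, the structure functions are linear combinations in Example~\ref{ex:HR}, soft maxima or minima $\rho\log\sum_ie^{(y_i-a_i)/\rho}$ in Example~\ref{ex:gamma}, and maxima or minima in Example~\ref{ex:exp}.

\subsection{Nodes that can come last}\label{sec:last}

Four families of noise densities occur. Up to translation and an additive constant, and with $\kappa\neq0$, their logarithms are
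\begin{align}\label{eq:four}
\begin{aligned}
&\text{normal:}&&-\kappa^2u^2,\\
&\text{log-gamma:}&&\alpha\kappa u-e^{\kappa u},&&\alpha>0,\\
&\text{log-beta-prime:}&&\alpha\kappa u-c\log(1+e^{\kappa u}),&&0<\alpha<c,\\
&\text{asymmetric Laplace:}&&\alpha\kappa u-\max(0,\kappa u),&&0<\alpha<1.
\end{aligned}
\end{align}

\begin{proposition}\label{prop:pair}
Let $h:\RR^2\to\RR$ satisfy $\iint e^h<\infty$ and
\begin{align}\label{eq:pair}
h(x,y)=\xi(x)+\nu\bigl(y-f(x)\bigr)=\eta(y)+\mu\bigl(x-g(y)\bigr),\qquad x,y\in\RR,
\end{align}
where $e^\nu$ and $e^\mu$ are noise densities, $f$ and $g$ are continuous, and $f$ is not constant. Then $e^\nu$ and $e^\mu$ belong to one and the same family in~\eqref{eq:four}. In the log-beta-prime case they have the same $c$. In the normal case $f$ is affine.
\end{proposition}

The idea is short when everything is smooth. Up to a constant factor, the quantity
\[
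K=\frac{\partial_x\partial_y\log|\partial_x\partial_yh|}{\partial_x\partial_yh}
\]
is the curvature of the metric $\partial_x\partial_yh\,\mathrm dx\,\mathrm dy$. The first representation in~\eqref{eq:pair} makes it a function of $y-f(x)$, and the second a function of $x-g(y)$. So it is constant, which is a Riccati equation for $\nu'$. Most of the proof shows that either smoothness is automatic or the noise is asymmetric Laplace.

\begin{thm}\label{thm:last}
Let $d\ge3$. Every node is additive given all the others if and only if $\Y$ is H\"usler--Reiss or
\begin{align}\label{eq:form}
\log\lambda(\y)=C+\sum_v\alpha_v\kappa_vy_v-M(\y),
\end{align}
where all $\kappa_v\ne0$ and, for a set $\BB\subseteq\{0,1\}^d$ and functions $\ell_m(\y)=b_m+\sum_vm_v\kappa_vy_v$ with $b_m\in\RR$, one of the following holds:
\[
\mathrm{(G)}\ \ M=\sum_{m\in\BB}e^{\ell_m},\ \mathbf 0\in\BB;\qquad
\mathrm{(B)}\ \ M=c\log\sum_{m\in\BB}e^{\ell_m},\ c>0;\qquad
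\mathrm{(L)}\ \ M=\max_{m\in\BB}\ell_m.
\]
In each case the affine span of $\BB$ is a hyperplane with normal vector $(\kappa_v:v\in V)$.
\end{thm}

\begin{example}
For $d=4$, the density $\lambda(\y)\propto e^{y_1+\dots+y_4}(\sum_{i<j}e^{y_i+y_j})^{-5/2}$ is of type (B) but is not among Examples~\ref{ex:HR}--\ref{ex:exp}. The second condition in Theorem~\ref{thm:main}(b) therefore cannot be dropped in general. The proof shows that it can be dropped for $d=3$.
\end{example}

\subsection{Decomposable graphs and processes}

If $G$ has no v-structures, conditional independence orients none of its edges. We can say exactly when additivity excludes none of the candidates.

\begin{corollary}\label{cor:dec}
Let $\Y$ be an additive extremal SCM on a DAG $G$ without v-structures. Then $\Y$ is an additive extremal SCM on every DAG that is Markov equivalent to $G$ if and only if its margin on each clique with at least three nodes is among Examples~\ref{ex:HR}--\ref{ex:exp}.
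\end{corollary}

On a continuous index set only the first class survives. This characterizes the Brown--Resnick processes \citep{KSdH}, by which we mean max-stable processes with H\"usler--Reiss finite-dimensional distributions.

\begin{corollary}\label{cor:BR}
Consider a max-stable process with standard Gumbel margins on a metric space without isolated points, and assume that it is continuous in probability. If all its finite-dimensional exponent measures have densities that are additive in every order, then it is a Brown--Resnick process.
\end{corollary}

\section{Identifiability of extremal DAGs}\label{sec:ident}

\begin{definition}
The \emph{trunk} of a rooted DAG $G$ is the set of nodes $k$ such that $k$ and all its ancestors have at most one parent. For $k$ in the trunk, $G^{(k)}$ is obtained from $G$ by reversing the unique directed path from the root to $k$.
\end{definition}

\begin{definition}
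A node $v\ne r$ in~\eqref{eq:fact} is \emph{exceptional} in either of two cases:
\begin{itemize}
\item $q_v$ is log-gamma, log-beta-prime or asymmetric Laplace;
\item $q_v$ is normal and, for some fixed values of all but one of its arguments, $\Phi_v$ is a non-constant affine function on $\RR$ of the remaining one.
\end{itemize}
\end{definition}

\begin{thm}\label{thm:ident}
Let $\Y$ be a minimal additive extremal SCM on $G$. Then it is an additive extremal SCM on $G^{(k)}$ for every $k$ in the trunk. Conversely, let $\Y$ be an additive extremal SCM on $G'$, and assume that either
\begin{enumerate}[(i)]
\item $G'$ is Markov equivalent to $G$, and no node of $G$ with two or more parents is exceptional, or
\item the model on $G'$ is minimal, and no node of $G$ is exceptional.
\end{enumerate}
Then $G'=G^{(k)}$ for some $k$ in the trunk of $G$.
\end{thm}

The competing model may have exceptional nodes, and faithfulness is not needed. Nodes outside the trunk have the same parents in all $G^{(k)}$, so their structural equations are determined by $\Y$, up to moving a constant between $\Phi_v$ and $\varepsilon_v$. If the root is known, all equations are determined.

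\begin{example}
Let the noise be normal, and let each $\Phi_v$ be $\max_i(y_i+b_{iv})$ or $\log\sum_ie^{y_i+b_{iv}}$. On the Pareto scale, each variable is a weighted maximum or sum of its parents times a log-normal factor. With two or more parents, $\Phi_v$ is bounded below in each argument, so the node is not exceptional. By (i), the Markov equivalence class reduces to the graphs $G^{(k)}$. For a complete DAG, exactly two of the $d!$ orders remain.
\end{example}

\begin{example}
None of the four families can be omitted from the definition of an exceptional node. Take the complete DAG with order $(1,2,3)$, whose trunk is $\{1,2\}$. Examples~\ref{ex:HR}--\ref{ex:exp} contain minimal models with normal, log-beta-prime and asymmetric Laplace $q_3$ that also admit the order $(1,3,2)$. For log-gamma $q_3$, take $\lambda(\y)\propto e^{-y_1}x_2x_3\exp(-x_2-x_3-x_2x_3)$ with $x_v=e^{y_v-y_1-a}$, where $a$ normalizes the margins.
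\end{example}

Theorems~\ref{thm:main} and~\ref{thm:ident} treat the two ends of the problem. We do not list all equivalent DAGs for an arbitrary model with exceptional nodes.

\section{Structure learning}\label{sec:learn}

Let $P_r$ be the law of $\W^r$ and $\widehat P_r$ an estimator based on $n$ observations. Let $\BL$ be the bounded Lipschitz distance for the maximum norm, and assume that
\[
\delta_n:=\max_{r\in V}\BL(\widehat P_r,P_r)\to0\quad\text{in probability}.
\]
For independent data with continuous margins in the domain of attraction of $\Y$, one may transform to exponential margins by ranks, keep the $k_n$ observations that are largest in coordinate $r$, and subtract that coordinate. If $k_n\to\infty$ and $k_n/n\to0$, the assumption follows from the consistency of the empirical exponent measure \citep[Section~7.2]{dHF}.

For a DAG $H$ with root $r$, let $\mathcal F_H$ be the set of tuples $\Phi=(\Phi_v:v\neq r)$ of non-decreasing homogeneous structure functions with $\Phi_v(\mathbf 0)=0$. For a distribution $P$ on $\RR^d$, let $P^\Phi$ be its image under the residual map $\y\mapsto(y_v-\Phi_v(\y_{\pa_H(v)}):v\ne r)$, with margins $P_v^\Phi$. Define
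\[
T(H,P)=\inf_{\Phi\in\mathcal F_H}\BL\Bigl(P^\Phi,\bigotimes_{v\ne r}P^\Phi_v\Bigr),\qquad
\widehat G\in\operatorname*{arg\,min}_{H\in\mathcal H}\bigl\{T(H,\widehat P_{r(H)})+\gamma_n|E(H)|\bigr\},
\]
where $r(H)$ and $E(H)$ are the root and edge set of $H$, and $\mathcal H$ is a set of rooted DAGs.

\begin{proposition}\label{prop:cons}
Let $\Y$ be a minimal additive extremal SCM on $G$ with non-decreasing structure functions. Assume either that no node with two or more parents is exceptional and $\mathcal H$ is the Markov equivalence class of $G$, or that no node is exceptional and $\mathcal H$ contains all rooted DAGs. If $\gamma_n\downarrow0$ so slowly that $\delta_n/\gamma_n\to0$ in probability, then
\[
\PP\bigl(\widehat G=G^{(k)}\text{ for some $k$ in the trunk}\bigr)\to1.
\]
\end{proposition}

This is a statement of consistency only; rates and computational cost are not addressed.

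\appendix
\section{Proofs}

We repeatedly use the following fact:
\begin{align}\label{eq:shift}
\text{a positive integrable function on $\RR^n$ is not proportional to a non-trivial translate of itself.}
\end{align}
Indeed, the factor would be one, and a positive periodic function is not integrable. A \emph{section} of a function is obtained by fixing some of its arguments. Coordinates $i$ and $j$ \emph{interact} in a function if some section in $(y_i,y_j)$ is not a sum of a function of $y_i$ and a function of $y_j$. If $j$ is additive given the other nodes, then by~\eqref{eq:shift}, $i$ and $j$ interact in $\log\lambda$ exactly when the structure function of $j$ depends on $y_i$.

\subsection{Proof of Proposition~\ref{prop:pair}}

\begin{proof}
Fixing one variable in~\eqref{eq:pair} shows that $\xi$ and $\eta$ are continuous. By~\eqref{eq:shift}, $x$ and $y$ interact, so $g$ is not constant either. The assumptions are thus symmetric, and $f(\RR)$ and $g(\RR)$ are non-degenerate intervals. Write
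\[
u=y-f(x),\qquad v=x-g(y),\qquad s=\nu',\qquad r=\mu'.
\]
We start with two observations.
\begin{enumerate}
\item[(O1)] If $g(y)=g(y')$, then $\nu(y-w)-\nu(y'-w)$ is constant for $w\in f(\RR)$.
\item[(O2)] If $\mu$ is affine near $x_0-g(y_0)$, and $f$ is not constant on any neighborhood of $x_0$, then $\nu$ is affine near $y_0-f(x_0)$.
\end{enumerate}
The first is immediate from~\eqref{eq:pair}. For the second, near $(x_0,y_0)$ the function $h$ is a sum of a function of $x$ and a function of $y$. Hence $\nu(y-w)-\nu(y-w_0)$ is constant for $y$ near $y_0$, for each $w$ in a non-degenerate interval containing $w_0=f(x_0)$. Divide by $w-w_0$ and let $w\to w_0$.

\smallskip\noindent\emph{Step 1: first derivatives.}
Fix $y_0$. Since $\mu$ is not affine, there is $\varphi\in C_c^\infty$ with $\int\varphi=0$ such that the smooth function $F(z)=\int\varphi(x)\mu(x-z)\,\mathrm dx$ has $F'(g(y_0))\ne0$. By~\eqref{eq:pair},
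\[
F(g(y))=\int\varphi\xi+\int\varphi(x)\nu(y-f(x))\,\mathrm dx,
\]
which is locally Lipschitz. So $g$ is locally Lipschitz, and likewise $f$, $\xi$ and $\eta$. By Fubini's theorem, for almost every $(x,y)$ all six functions are differentiable at the relevant arguments, and
\begin{align}\label{eq:first}
s(u)=\eta'(y)-g'(y)r(v),\qquad r(v)=\xi'(x)-f'(x)s(u).
\end{align}

\smallskip\noindent\emph{Step 2: flat points.}
Call $y$ \emph{flat} if $\nu$ is affine on $y-f(\RR)$, and call $x$ flat if $\mu$ is affine on $x-g(\RR)$. The maximal intervals on which $\nu$ is affine and which contain a translate of $-f(\RR)$ form a locally finite family. So the flat $y$ form a locally finite union of closed intervals, possibly points. If $J$ is an interval of flat points, then $\nu$ is affine on $J-f(\RR)$. In particular, not every $y$ is flat. The same holds for $x$.

We claim that near a non-flat $y_0$, the functions $g$ and $\eta$ are $C^1$ and $g'\neq0$. By the area formula, $f$ maps null sets and the set $\{f'=0\}$ to null sets, and the preimage of a null set meets $\{f'\ne0\}$ in a null set. Therefore $s(y_0-f(x))$ is defined almost everywhere on $\{f'\neq0\}$, and is not almost everywhere constant there. Choose a bounded, compactly supported $\varphi$ that vanishes outside $\{f'\ne0\}$, such that $\int\varphi=0$ and $S_1(y_0)\neq0$, where
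\[
S_1(y)=\int\varphi(x)s(y-f(x))\,\mathrm dx,\qquad S_2(y)=\int\varphi(x)r(x-g(y))\,\mathrm dx.
\]
The image of $\varphi(x)\,\mathrm dx$ under $f$ has an integrable density with compact support, and $s$ and $r$ are locally bounded. Hence $S_1$ and $S_2$ are continuous. By~\eqref{eq:first}, $S_1=-g'S_2$ almost everywhere. As $g'$ is locally bounded, $S_2(y_0)\ne0$, and the claim for $g$ follows. Integrating~\eqref{eq:first} against $|\varphi|$ gives the claim for $\eta$. By symmetry, near a non-flat $x_0$ the functions $f$ and $\xi$ are $C^1$ and $f'\ne0$.

\smallskip\noindent\emph{Step 3: smoothness.}
Call $u_0\in\RR$ \emph{critical} if, for every non-flat $x$, the point $u_0+f(x)$ is non-flat and $f'(x)g'(u_0+f(x))=1$. We show that $\nu$ is $C^\infty$ near each non-critical $u_0$. Take a non-flat $x_0$ that violates the condition, and put $w_0=f(x_0)$ and $y_0=u_0+w_0$. If $y_0$ is flat, then $\nu$ is affine near $u_0$, because $w_0$ is interior to $f(\RR)$.

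Otherwise $f'(x_0)g'(y_0)\ne1$. Use $w=f(x)$ as a coordinate near $x_0$, and write $A(w)=f'(x)$ and $B(w)=\xi'(x)$. Eliminating $r$ from~\eqref{eq:first} gives
\begin{align}\label{eq:rational}
s(y-w)=\frac{\eta'(y)-g'(y)B(w)}{1-g'(y)A(w)}
\end{align}
almost everywhere near $(y_0,w_0)$. The right-hand side is continuous, so $s$ is continuous near $u_0$ and~\eqref{eq:rational} holds throughout a neighborhood. We may assume that $s$ is not constant near $u_0$. For $\varphi_1,\varphi_2\in C_c^\infty$ supported near $y_0$, let
\[
F_i(A,B)=\int\varphi_i(y)\frac{\eta'(y)-g'(y)B}{1-g'(y)A}\,\mathrm dy,\qquad i=1,2.
\]
These functions are smooth near $(A(w_0),B(w_0))$. Their partial derivatives at this point are $\int\varphi_i\,\psi\,s(\cdot-w_0)$ and $-\int\varphi_i\psi$, where $\psi=g'/(1-g'A(w_0))$ does not vanish. Since $\psi$ and $\psi\,s(\cdot-w_0)$ are linearly independent, we can choose $\varphi_1,\varphi_2$ so that the Jacobian is invertible. Now $F_i(A(w),B(w))=\int\varphi_i(y)s(y-w)\,\mathrm dy$ is smooth in $w$. By the inverse function theorem, the continuous functions $A$ and $B$ are smooth near $w_0$. By~\eqref{eq:rational} with $y=y_0$, so is $s$ near $u_0$.

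\smallskip\noindent\emph{Step 4: a flat point forces Laplace noise.}
Suppose that there is a flat point; by symmetry, a flat $x$. Let $I$ be a component of the set of non-flat $x$, let $x_0$ be a finite endpoint of $I$, and put $w_0=f(x_0)$. The point $x_0$ is flat, and $f'\neq0$ on $I$. By (O2),
\begin{align}\label{eq:interior}
\text{$\nu$ is affine near $y-w_0$ whenever $g(y)$ is interior to $g(\RR)$.}
\end{align}
This covers every non-flat $y$, since there $g'\neq0$. The conclusion also holds for $y$ in the interior of the flat set. So $\nu$ is piecewise affine with isolated kinks. It has at least one kink, and hence a flat $y$ exists.

By Step~3, every kink $u$ is critical. Therefore $g(u+f(x))=g(u+w_0)+x-x_0$ for $x\in I$. By~\eqref{eq:interior}, $g(u+w_0)$ is an endpoint of $g(\RR)$. It is the minimum of $g$ if $I$ lies to the right of $x_0$, and the maximum otherwise. So it has the same value for all kinks. By (O1), two consecutive kinks would have equal left slopes or equal right slopes, which is impossible. Thus $\nu$ has exactly one kink, and $e^\nu$ is asymmetric Laplace. Since a flat $y$ exists, the same holds for $e^\mu$.

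\smallskip\noindent\emph{Step 5: without flat points, the curvature is constant.}
Now $f$ and $g$ are $C^1$ with non-vanishing derivatives. If $u_0$ is critical, then $g(u_0+f(x))=x-v_0$ for all $x$ and some $v_0$. Since $g$ is bounded on bounded sets, $f$ is onto, and
\begin{align}\label{eq:inverse}
g(y)=f^{-1}(y-u_0)-v_0 .
\end{align}
There is at most one critical value. Indeed, for a second pair $(u_1,v_1)$, put $\gamma=u_1-u_0$ and $\delta=v_0-v_1$. Then~\eqref{eq:inverse} gives $f(x+\delta)=f(x)+\gamma$ and $g(y+\gamma)=g(y)+\delta$. So $h(x+\delta,y+\gamma)-h(x,y)$ is both a function of $x$ and a function of $y$. It is therefore constant, contradicting~\eqref{eq:shift}.

Define critical values of $v$ symmetrically. By~\eqref{eq:inverse} and symmetry, one exists exactly when $u_0$ does; it is then $v_0$, and $\{u=u_0\}=\{v=v_0\}$. Off this curve, or everywhere if there is no critical value, $\partial_yh=\nu'(u)$ and $\partial_xh=\mu'(v)$ are $C^1$. Equality of the mixed derivatives gives
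\begin{align}\label{eq:second}
f'(x)\nu''(u)=g'(y)\mu''(v).
\end{align}
Let $U$ be the open set of non-critical $u$ with $\nu''(u)\ne0$. If $U$ is empty, then $\nu$ and $\mu$ are piecewise affine with one kink, and both densities are asymmetric Laplace. Assume that $U$ is not empty.

For $u\in U$, let $L$ be the logarithm of the absolute value of~\eqref{eq:second}. Then $\partial_yL=(\log|\nu''|)'(u)$ and $\partial_xL=(\log|\mu''|)'(v)$ are $C^1$. Equating the mixed derivatives and dividing by~\eqref{eq:second}, we get
\begin{align}\label{eq:curv}
\frac{(\log|\nu''|)''}{\nu''}(u)=\frac{(\log|\mu''|)''}{\mu''}(v).
\end{align}
For each $u\in U$ there is an $x$ with $f'(x)g'(u+f(x))\neq1$, and near this point $(u,v)$ are local coordinates. So the left-hand side of~\eqref{eq:curv} is locally constant on $U$. Let $K$ be its value on a component $U_0$. Integrating twice shows that
\begin{align}\label{eq:riccati}
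s'=Q(s)\quad\text{on }U_0,\qquad Q(s)=\tfrac K2s^2+Q_1s+Q_0,
\end{align}
with constants $Q_0$ and $Q_1$.

Suppose that $U_0$ has a finite endpoint. The function $s$ is monotone on $U_0$ and locally bounded, so it has a finite limit there. By uniqueness for~\eqref{eq:riccati}, this limit is not a zero of $Q$. Hence $\nu''$ has a one-sided limit $\beta\ne0$, and the endpoint must be the critical value $u_0$. Fix $x$ and let $u\to u_0$ within $U_0$. Then $v\to v_0$ from a side that does not depend on $x$, and~\eqref{eq:second} gives $\mu''(v)\to f'(x)^2\beta$. So $f'$ is constant. By~\eqref{eq:inverse} every $u$ is then critical, a contradiction.

Thus $U_0=\RR$. By~\eqref{eq:second} and~\eqref{eq:curv}, $\mu''$ never vanishes and $r$ solves an equation of the form~\eqref{eq:riccati} on $\RR$ with the same $K$.

\smallskip\noindent\emph{Step 6: the solutions.}
Since $\nu''\neq0$ and $e^\nu$ is integrable, $s$ is decreasing and changes sign. If $K\neq0$, a non-constant solution of~\eqref{eq:riccati} on all of $\RR$ runs between two distinct real zeros of $Q$. This gives $K>0$ and the log-beta-prime family with $c=2/K$. If $K=0$, we get the normal family for $Q_1=0$ and the log-gamma family otherwise. The same holds for $\mu$.

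Finally, let $e^\nu$ be normal. If $e^\mu$ were log-gamma with parameter $\kappa$, then~\eqref{eq:second} would make $g'(y)e^{-\kappa g(y)}$ a non-zero constant. The positive function $e^{-\kappa g}$ would be affine and non-constant, which is impossible. So $e^\mu$ is normal, and~\eqref{eq:second} shows that $f'$ is constant. The case of normal $e^\mu$ is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:last}}

\begin{lemma}\label{lem:basic}
Let $h=\log\lambda$.
\begin{enumerate}[(a)]
\item If $h(\y+\mathbf n)-h(\y)$ does not depend on $\y$, then $\mathbf n\in\RR\one$.
\item The graph on $V$ that joins the pairs interacting in $h$ is connected.
\item Let $d\ge3$, and let $i$ and $j$ interact and each be additive given all other nodes. Then their noise densities belong to the same family in~\eqref{eq:four}, with the same $c$ in the log-beta-prime case. In the normal case, the structure function of $j$ has a non-constant affine section in $y_i$.
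\end{enumerate}
\end{lemma}

\begin{proof}
(a) By homogeneity we may replace $\mathbf n$ by $\mathbf n-n_1\one$. Apply~\eqref{eq:shift} to $\lambda(0,\cdot)$.

(b) If $S$ is a component, telescoping gives $h(\y)=h_1(\y_S)+h_2(\y_{\setminus S})$. By homogeneity, $h_1(\y_S+\one)-h_1(\y_S)$ is constant. So (a) applies to the indicator vector of $S$, and $S=V$.

(c) The values of the other coordinates for which the structure function of $j$ is not constant in $y_i$ form a non-empty open set. Since $\lambda_{V\setminus\{i,j\}}$ is finite almost everywhere, one of them gives an integrable section of $\lambda$ in $(y_i,y_j)$. Apply Proposition~\ref{prop:pair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Let every node be additive given the others. By Lemma~\ref{lem:basic}, all $d$ noise densities lie in one family, with a common $c$. Denote their parameters by $\alpha_v$ and $\kappa_v$. We use two elementary facts. A function that is affine in each variable separately is a multi-affine polynomial. A multi-affine polynomial that is positive on $(0,\infty)^d$ has non-negative coefficients, because each monomial can be made dominant.

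In the normal case, $h(\y)+\sum_v\kappa_v^2y_v^2$ is multi-affine. For $i\ne j$, the derivative $\partial_i\partial_jh$ is a polynomial in the other variables. Almost every section of $\lambda$ in $(y_i,y_j)$ is integrable, so this polynomial is bounded in absolute value by $2|\kappa_i\kappa_j|$, and hence constant. Thus $h$ is quadratic and $\Y$ is H\"usler--Reiss.

In the other cases, put $M=\sum_v\alpha_v\kappa_vy_v-h$ and $x_v=e^{\kappa_vy_v}$. For log-gamma noise, $M$ is affine in each $x_v$ with positive slope. So its non-constant coefficients are non-negative, which gives (G) after changing the constant. For log-beta-prime noise, $e^{M/c}$ is positive and affine in each $x_v$, which gives (B).

For Laplace noise, each section of $M$ in $y_v$ has the form $\max(A,B+\kappa_vy_v)$. Consider the class of all functions with this property, allowing $A,B\in[-\infty,\infty)$. Here $A$ is the decreasing limit of the function as $\kappa_vy_v\to-\infty$, and $B$ is the decreasing limit of the function minus $\kappa_vy_v$ as $\kappa_vy_v\to\infty$. In particular, $A$ and $B$ depend monotonically on the function, so the class is closed under decreasing limits. It follows that $A$ and $B$ belong to the class as functions of the remaining variables. Induction on the number of variables gives (L).

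Now let $\lambda$ be any exponent measure density of the form~\eqref{eq:form}. By homogeneity, $M(\y+t\one)-M(\y)$ is a fixed multiple of $t$. This forces $\sum_vm_v\kappa_v$ to be constant on $\BB$. For (G) and (B), use the linear independence of the functions $e^{\ell_m}$. For (L), use that each $\ell_m$ is the strict maximum on a non-empty open set. If the affine span of $\BB$ were smaller than this hyperplane, there would be $\mathbf n\notin\RR\one$ with $\sum_vm_v\kappa_vn_v$ constant on $\BB$. In case (G) the constant is zero, since $\mathbf 0\in\BB$. In all cases this contradicts Lemma~\ref{lem:basic}(a).

In particular, each coordinate takes both values on $\BB$. The sections of~\eqref{eq:form} in $y_v$ are then, up to constants, translates of one function in~\eqref{eq:four}, with a shift that is continuous in the other variables. Integrability gives the range of $\alpha_v$. So every node is additive given the others, as it is for quadratic $h$.
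\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Orders that end in $v$, or in $(v,w)$, show that (a) implies (b). Each of the three classes in (c) is closed under taking margins, since $\Z_S$ generates $\lambda_S$. For quadratic $\log\lambda$ and for~\eqref{eq:dir}--\eqref{eq:exp}, the sections in one variable are, up to constants, continuously shifted copies of a function in~\eqref{eq:four}. So each node is additive given each non-empty set of other nodes, and (c) implies (a).

Assume (b). By Theorem~\ref{thm:last}, we may suppose that $\lambda$ has the form~\eqref{eq:form}. Then $|\BB|\ge d$. For a node $v$, let $\BB_i=\{m\in\BB:m_v=i\}$ for $i=0,1$. Both sets are non-empty.

\smallskip\noindent\emph{Step 1: for every $v$, one of $\BB_0$ and $\BB_1$ is a singleton.}
Let $d=3$. After deleting coordinate $v$, the two sets lie on distinct parallel lines, which are not parallel to an axis. Such a line contains two vertices of the unit square only if it is a diagonal. The two diagonals are not parallel, so the claim holds.

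Let $d\geq4$. Evaluate the $\ell_m$ at $y_v=0$. Put $L_i=\log\sum_{m\in\BB_i}e^{\ell_m}$ in cases (G) and (B), and $L_i=\max_{m\in\BB_i}\ell_m$ in case (L). Integrating out $y_v$ shows that $-\log\lambda_{V\setminus\{v\}}$ equals, up to an affine function,
\begin{align}\label{eq:margin}
\mathrm{(G)}\ \ e^{L_0}+\alpha_vL_1,\qquad
\mathrm{(B)}\ \ (c-\alpha_v)L_0+\alpha_vL_1,\qquad
\mathrm{(L)}\ \ (1-\alpha_v)L_0+\alpha_vL_1.
\end{align}
All weights are positive. By (b) and Lemma~\ref{lem:basic}, applied to this margin, its normalized sections in one variable belong to the families~\eqref{eq:four}.

Let $V_i$ be the set of coordinates that are not constant on $\BB_i$. Then $L_i$ is an affine function plus a function of $\y_{V_i}$. In case (G), $L_0$ depends only on $\y_{V_0}$, because $\mathbf 0\in\BB_0$. Suppose that $w\in V_0\cap V_1$, and fix the other variables. Up to a constant, $L_i$ equals $\log(1+e^{\kappa_w(y_w-t_i)})$ in cases (G) and (B), and $\max(0,\kappa_w(y_w-t_i))$ in case (L), for some $t_i\in\RR$.
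\begin{itemize}
\item In case (G), the derivative of~\eqref{eq:margin} in $y_w$ is unbounded on $\RR$, and its meromorphic extension has poles. No function in~\eqref{eq:four} has a derivative with both properties. So $V_0\cap V_1$ is empty.
\item In case (B), the derivative has poles with real parts $t_0$ and $t_1$. For the smooth functions in~\eqref{eq:four}, all poles of the derivative have the same real part. So $t_0=t_1$.
\item In case (L), there are kinks at $t_0$ and $t_1$. Again $t_0=t_1$.
\end{itemize}
In all cases, $L_0-L_1$ does not depend on $y_w$ for $w\in V_0\cap V_1$.

Partition $V\setminus\{v\}$ into four cells according to membership in $V_0$ and $V_1$. Coordinates in different cells do not interact in~\eqref{eq:margin}. This is clear if neither $V_i$ contains both. Otherwise we are in case (B) or (L), one coordinate lies in $V_0\cap V_1$, and the other lies outside some $V_i$. They then interact neither in $L_i$ nor in $L_0-L_1$.

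By Lemma~\ref{lem:basic}(b), a single cell equals $V\setminus\{v\}$. If it were $V_0\cap V_1$, then $L_0-L_1$ would be constant. So would be the structure function of $v$, which is $(L_0-L_1)/\kappa_v$ up to a constant, contradicting homogeneity. Hence $V_0$ or $V_1$ is empty, which proves the claim.

\smallskip\noindent\emph{Step 2: $\BB$ is a simplex.}
Reflecting coordinate $v$ means replacing $m_v$ by $1-m_v$ and $\kappa_v$ by $-\kappa_v$. This preserves the property that $\sum_vm_v\kappa_v$ is constant on $\BB$. By Step~1, after suitable reflections each coordinate equals one in exactly one element. The elements then have disjoint supports.

If $\mathbf 0$ were among them, the constant would be zero, and every other element would have at least two non-zero entries. This would give $|\BB|\le1+d/2<d$. So the reflected set consists of the unit vectors $\mathbf e_1,\dots,\mathbf e_d$, and the reflected $\kappa_v$ have a common value $\kappa$.

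\smallskip\noindent\emph{Step 3: identification of the models.}
In cases (B) and (L), a reflection preserves the form~\eqref{eq:form} and replaces $\alpha_v$ by $c-\alpha_v>0$, where $c=1$ in case (L). We obtain~\eqref{eq:dir} or~\eqref{eq:exp} with some constants $a_v$. Homogeneity gives $c=\rho+\sum_v\alpha_v$ for $\rho=1/\kappa$.

In case (G), the original element $\mathbf 0$ is reflected to some $\mathbf e_o$, so only $o$ was reflected. Then $\BB=\{\mathbf 0\}\cup\{\mathbf e_o+\mathbf e_v:v\ne o\}$ and $\kappa_v=-\kappa_o=\kappa$ for $v\neq o$. With homogeneity, this gives~\eqref{eq:star}.

In each case $\Lambda$ is proportional to $\int e^{-t}\,\PP(t\one+\Z\in\cdot)\,\mathrm dt$, with $\Z$ of the form in Example~\ref{ex:gamma} or~\ref{ex:exp}. The univariate margins of $\Lambda$ force the expectations $\EE e^{Z_v}$ to be finite, so that $\alpha_v>-\rho$, and to be equal. A common shift of the $Z_v$ makes them one. This proves (c).
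\end{proof}

\subsection{Proof of Corollary~\ref{cor:dec}}

\begin{proof}
The skeleton of $G$ is connected and decomposable. Maximum cardinality search \citep{TY} can begin with any ordering of a clique $S$. It yields a Markov equivalent DAG in which $S$ comes first, in that order. If all these DAGs carry additive models, then $\lambda_S$ is additive in every order, and Theorem~\ref{thm:main} applies.

Conversely, let $G'$ be Markov equivalent to $G$. It is reached from $G$ by reversals of covered edges, that is, edges $i\to j$ with $\pa(j)=\pa(i)\cup\{i\}$ \citep{Chick}. Such a reversal does not change $\prod_v\lambda_{\pa(v)\cup\{v\}}/\lambda_{\pa(v)}$, where $\lambda_\emptyset=1$. So $\lambda$ factorizes along $G'$. Each set $\pa_{G'}(v)\cup\{v\}$ is complete. If it lies in a clique with at least three nodes, then $v$ is additive given its parents by Theorem~\ref{thm:main}. Otherwise $v$ is the root, or the set is an edge that lies in no triangle. The head of such an edge has a single parent in $G$. Its margin is therefore positive and locally Lipschitz, and hence additive in both directions.
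\end{proof}

\subsection{Proof of Corollary~\ref{cor:BR}}

\begin{proof}
Let $\Delta(s,t)=\Lambda(y_s>0,y_t\le0)$. This is positive for $s\neq t$. The process is non-positive at both $s$ and $t$ with probability $e^{-1-\Delta(s,t)}$, so continuity in probability gives $\Delta(s,t)\to0$ as $t\to s$. For any generator, $2\Delta(s,t)=\EE|e^{Z_s}-e^{Z_t}|$. If its components are independent, Jensen's inequality gives $\EE|e^{Z_s}-1|\le2\Delta(s,s')$ for $s'\ne s$. Hence
\[
\Delta(s,t)\le\Delta(s,s')+\Delta(t,t'),\qquad s'\ne s,\ t'\neq t.
\]
Given a finite set $S$ containing $s\ne t$, choose $s',t'\notin S$ so close to $s$ and $t$ that this inequality fails. By Theorem~\ref{thm:main}, the margin on $S\cup\{s',t'\}$ is H\"usler--Reiss, and so is the margin on $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}

\begin{proof}
If the root $r$ is the only parent of $v$, we may take $\Phi_v(y_r)=y_r$. Then
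\[
e^{-y_r}q_v(y_v-y_r)=e^{-y_v}\tilde q(y_r-y_v),\qquad \tilde q(u)=e^{-u}q_v(-u),
\]
and $\tilde q$ is a noise density because $\lambda_{\{v\}}(y_v)=e^{-y_v}$. So the edge can be reversed. Repeating this along the path to $k$ proves the first claim.

We prove the converse by induction on $d$, the case $d=1$ being trivial. Let $w$ be a sink of $G'$. We claim that either $w$ is a sink of $G$, or it is the root of $G$ and has exactly one child.

Suppose that $w$ has children in $G$. Fix a causal order of $G$, let $v$ be the last child of $w$, and let $S$ be the initial segment that ends in $v$. The ratio $\lambda/\lambda_S$ is a product of factors in~\eqref{eq:fact} that do not involve $y_w$. Since $w$ is additive given all other nodes, fixing $\y_{\setminus S}$ shows that $w$ is additive given $S\setminus\{w\}$. Also, $v$ is additive given $S\setminus\{v\}$, with $q_v$ and $\Phi_v$. By minimality, $v$ and $w$ interact in $\log\lambda_S$.

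If $|S|=2$, then $w$ is the root and $v$ is its only child. If $|S|\ge3$, then $v$ is exceptional by Lemma~\ref{lem:basic}(c). This is impossible under (ii), and under (i) it gives $\pa_G(v)=\{w\}$. In the latter case, let $p$ be another neighbor of $w$. Then $p\to w\leftarrow v$ in $G'$, while $w\to v$ in $G$. By Markov equivalence, $p$ and $v$ are adjacent. Since $p$ precedes $v$, it is a second parent of $v$ in $G$, a contradiction. So $v$ is the only neighbor of $w$, and the claim is proved.

If $w$ is the root with only child $v$, then $w$ is the only parent of $v$, and we put $\bar G=G^{(v)}$. Otherwise put $\bar G=G$. In both cases $w$ is a sink of $\bar G$. It has the same parents in $\bar G$ and $G'$. Under (i) they are its neighbors in the common skeleton. Under (ii) they are the nodes with which it interacts.

The margin on $V\setminus\{w\}$ is an additive extremal SCM on the rooted DAGs $G-w$ and $G'-w$, with unchanged equations at all non-root nodes. So (i) or (ii) still holds. By induction, $G'-w=(G-w)^{(k)}$ for some $k$ in the trunk of $G-w$, which is the trunk of $G$ without $w$. Restoring the edges into $w$ gives $G'=G^{(k)}$.
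\end{proof}

\subsection{Proof of Proposition~\ref{prop:cons}}

\begin{proof}
A non-decreasing homogeneous function is $1$-Lipschitz for the maximum norm. Hence the residual maps are $2$-Lipschitz, and
\[
|T(H,\widehat P_{r(H)})-T(H,P_{r(H)})|\le2d\,\delta_n .
\]
By the Arzel\`a--Ascoli theorem, $\mathcal F_H$ is compact for locally uniform convergence, so the infimum in $T$ is attained.

Suppose that $T(H,P_r)=0$, where $r=r(H)$. Then the residuals of $\W^r$ are independent for some $\Phi\in\mathcal F_H$. On $\{y_r=0\}$ the residual map is triangular, bi-Lipschitz and volume preserving, and $\lambda$ is positive and locally Lipschitz. So the joint density of the residuals is positive and locally Lipschitz, and so are its factors. Thus $\Y$ is an additive extremal SCM on $H$. By Theorem~\ref{thm:ident}, $H$ equals some $G^{(k)}$ under the first assumption. Under the second, passing to a minimal model shows that $H$ contains some $G^{(k)}$.

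Since $T(G,P_{r(G)})=0$, the penalized score of $G$ tends to zero in probability. This excludes every $H$ with $T(H,P_{r(H)})>0$, with probability tending to one. If $H$ strictly contains some $G^{(k)}$, its score exceeds that of $G$ by at least $\gamma_n-2d\,\delta_n$, which is positive with probability tending to one. As $\mathcal H$ is finite, the result follows.
\end{proof}

\end{document}
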